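# Asynchronous Federated Linear Bandits: from Multitask Confidence Bounds to Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an asynchronous federated linear bandit, $N$ agents face the same $d$-dimensional problem and are activated in an arbitrary order. Only the active agent can contact the server. He et al. (2022) showed that $\tilde O(dN^2)$ exchanges with the server suffice for the centralized regret $\tilde O(d\sqrt T)$, and that $\tilde\Omega(N)$ are necessary. We close this gap. For horizons at least polynomial in $d$ and $N$, the optimal number of exchanges is
$$\tilde\Theta\big(N\min\{N,d\}+N^2/d\big)$$
when the order of activation may depend on the whole past. It is $\tilde\Theta(N\min\{N,d\})$ when the order is fixed in advance. We also determine the minimax regret for every communication budget outside one polylogarithmic range. Our starting point is the multitask confidence analysis of Sessa et al. (2023). Although all agents share one parameter, we treat different blocks of data as different tasks, weight them unequally, and charge each for its own information gain.

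## 1 Introduction

Many learning systems serve their users through several devices or sites. Pooling the data makes learning faster, but every contact with a server has a cost. Moreover, devices come and go, so the server cannot count on reaching all of them at once.

The asynchronous federated linear bandit of He et al. [9] models this situation. In each of $T$ rounds one of $N$ agents is active. It plays an action in $\mathbb R^d$ and may then exchange messages with a server. Without communication the optimal total regret is of order $d\sqrt{NT}$. With unlimited communication it is of order $d\sqrt T$.

How much communication the second rate requires has remained open. He et al. attain it with $\tilde O(dN^2)$ exchanges and prove that $\tilde\Omega(N)$ are needed. There are two obstacles to a better upper bound. An agent works with an outdated copy of the server's data. In addition, that data is a biased sample, because the noise can influence which agents get to upload.

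In this work we determine the optimal number of exchanges up to logarithmic factors (Table 1). First, we show that $N^2$ exchanges always suffice, *whatever the dimension and the horizon*. Second, we give a randomized algorithm that uses $\tilde O(dN+N^2/d)$ exchanges. Third, we prove that the better of these two bounds is optimal. Finally, we show that the term $N^2/d$ disappears when the order of activation is fixed in advance.

| | Schedule | Sufficient | Necessary |
|---|---|---|---|
| Wang et al. [17] | synchronous | $dN^{3/2}$ | |
| He et al. [9] | arbitrary | $dN^2$ | $N$ |
| This work | arbitrary | $N\min\{N,d\}+N^2/d$ | the same |
| This work | fixed in advance | $N\min\{N,d\}$ | the same |

*Table 1: Exchanges for regret $\tilde O(d\sqrt T)$, up to logarithmic factors.*

The upper bounds build on an idea of Sessa, Laforgue, Cesa-Bianchi and Krause [16]. Their multitask regression trusts a task's own data more than the data of other tasks. Instead of applying one confidence ellipsoid to everything, they bound the noise of each task separately, in terms of that task's information gain. They then control the total gain through the concavity of $\ln\det$. We use both steps in a problem that has only one task, with blocks of data defined by the pattern of communication.

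**Related work.** Wang et al. [17] introduced determinant-based communication rules for linear bandits, with a server that can synchronize all agents. Li and Wang [11] removed synchronization under a regularity condition on the contexts, and He et al. [9] removed that condition. Costs of at least $N^2$ times a dimension also appear in asynchronous algorithms for finite action sets [7], kernels [12] and linear MDPs [14]. Min et al. [14] prove an $\Omega(dN)$ communication lower bound for linear MDPs, which is the closest precedent for Theorem 5(a). The cost in bits has been studied for stochastic contexts [3] and for a fixed action set [15], in synchronous models. Other multitask confidence sets [10, 18] are built for a centralized learner.

We borrow several further tools. These are the self-normalized inequality of [2], the log-determinant barrier of [8], the dyadic decomposition used in private counting [6], and the hypercube lower bound of [13, Chapter 24]. The idea that a scheduler can bias a sum by stopping the processes that hold unfavorable coin flips comes from randomized consensus [4, 5], where it also leads to $N^2$.

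**Notation.** We write $\|x\|_A^2=x^\top Ax$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(dNT)$, and $c,C$ are universal constants that may change between lines. We assume $T\ge\max\{d,2\}$ and set
$$\gamma=d\ln(1+T/d),\quad \ell=\ln\big(3T(T+1)\big),\quad J=\lfloor\log_2d\rfloor+1,\quad D=\lceil\log_2T\rceil+1 .$$

## 2 Improved Confidence Intervals for Federated Regression

This section describes the model and the confidence intervals behind the first algorithm. Proofs are given in the Appendix.

### 2.1 Asynchronous federated linear bandits

The unknown parameter $\theta\in\mathbb R^d$ satisfies $\|\theta\|\le1$. Round $t=1,\dots,T$ has three steps.

1. The environment picks an agent $i_t\in\{1,\dots,N\}$ and a nonempty compact subset $\mathcal X_t$ of the unit ball.
2. The agent plays $x_t\in\mathcal X_t$ and observes $y_t=\langle\theta,x_t\rangle+\xi_t$. Given everything so far, $\xi_t$ is centered and $1$-sub-Gaussian.
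3. The agent may start an *exchange*, in which it sends a message to the server and receives a reply. No other agent takes part.

An agent's decisions depend on its own observations, the replies it has received, and fresh random coins. The environment knows $\theta$, the algorithm and the whole past, including past coins and exchanges. It does not know future coins. The schedule is *fixed* if $i_1,\dots,i_T$ is chosen in advance. A fixed schedule is still unknown to the agents, and the action sets may still be adaptive.

The regret is
$$R(T)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle\theta,x-x_t\rangle .$$
An algorithm has *budget* $n$ if it makes at most $n$ exchanges in expectation in every environment. Let $R^\star(n)$ be the minimax expected regret among such algorithms.

As in [9], we count exchanges rather than bits. Our lower bounds allow messages of any size and agents who know the global time $t$. Our algorithms need no global clock and send $\tilde O(d^2)$ numbers per exchange.

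**Information gain.** If $G_1,\dots,G_T\succeq0$ have trace at most $1$, then $\ln\det(I+\sum_tG_t)\le\gamma$ by the AM–GM inequality. This bound applies to every server matrix below.

### 2.2 Improved confidence intervals

The server stores $W=I+\sum x_tx_t^\top$ and $b=\sum y_tx_t$, summed over the uploaded samples. Each agent holds the copy of $(W,b)$ from its last exchange, initially $(I,0)$. It also holds $U=\sum x_tx_t^\top$ and $u=\sum y_tx_t$, summed over its *pending* samples, those not yet uploaded.

**A naive confidence interval.** In [9], an agent uploads when $\det(W+U)>(1+\alpha')\det W$. The noise on the server equals the noise of all samples minus $N$ pending terms. Each pending term is bounded by $\tilde O(\sqrt{\alpha'd})$, which gives the width $\tilde O(\sqrt d\,(1+N\sqrt{\alpha'}))$. This forces $\alpha'\approx N^{-2}$, and hence about $dN^2$ exchanges.

We instead treat an agent's pending data as its own task, and give it $N$ times the weight of the shared data:
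$$A=W+NU,\qquad\hat\theta=A^{-1}(b+Nu).\tag{1}$$
After adding its latest sample to $(U,u)$, the agent starts an exchange if
$$\ln\det(W+NU)-\ln\det W>\alpha .\tag{2}$$
The server then adds $(U,u)$ to its pair with weight one. The agent copies the new pair and resets $(U,u)$.

**Theorem 1 (Federated confidence intervals).** *Let $\alpha>0$ and let the agents follow rule (2). With probability at least $1-1/T$, at the start of every round the active agent's estimate satisfies*
$$|\langle\hat\theta-\theta,x\rangle|\le\beta\|x\|_{A^{-1}}\quad\text{for all }x,\qquad\text{where}\quad\beta=1+\sqrt{3(\gamma+2\ell)}+7\sqrt{N\alpha\ell}.$$

The pending data is charged for its own gain $\alpha$ and not for $\gamma$. With $\alpha\approx\gamma/N$ the width stays $\tilde O(\sqrt d)$. When $d\gg N$, an agent can therefore learn about $d/N$ new directions alone, with the intervals of a $(d/N)$-dimensional problem, before it needs the server.

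## 3 New Guarantees for Federated Online Learning

We give three algorithms. The first applies to any budget, the second improves on it beyond about $dN$ exchanges, and the third is for fixed schedules.

### 3.1 Algorithm and regret guarantees

> **Algorithm 1.** The active agent plays $x_t\in\arg\max_{x\in\mathcal X_t}\langle\hat\theta,x\rangle+\beta\|x\|_{A^{-1}}$, with $A,\hat\theta$ from (1). It exchanges according to (2).

Cut each agent's rounds into *segments* at its exchanges. The *gain* of a segment is the left side of (2) after its last sample. Outdated copies can already inflate the sum of the gains by a factor $N$. The next result shows that the weight $N$ does not multiply this factor.

**Proposition 1.** *The gains of all segments, finished or not, sum to at most $2N\gamma$.*

This controls both the communication and the regret.

**Theorem 2.** *Let $1\le n\le T$ and $\alpha=2N\gamma/n$. Algorithm 1 makes at most $n$ exchanges on every run, and*
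$$\mathbb E R(T)\le2+6N\gamma+4\beta\sqrt{\gamma T}=\tilde O\Big(d\sqrt T\,\big(1+N/\sqrt n\big)\Big).$$

The proof uses the dimension only through $\gamma$, and the self-normalized inequality holds in separable Hilbert spaces [1]. So the explicit bound also holds for kernel bandits, with $\gamma$ equal to twice the maximum information gain and with messages that carry the samples. There too $N^2$ exchanges suffice, even if $\gamma$ grows polynomially in $T$.

### 3.2 Going below $N^2$ with random uploads

When $N\gg d$, the main obstacle is the bias caused by withheld data. To reduce it, agents collect short windows of samples and upload each finished window only with some probability. Data spread over many directions is harder to bias along any single one, so it can be kept with a higher probability. We therefore split each observation into $J$ tasks according to its spread.

Consider an agent with copy $(W,b)$ and estimate $\hat\theta=W^{-1}b$. Let $d'$ be the dimension of the span of $\mathcal X_t$. For a distribution $\pi$ on $\mathcal X_t$, let $h_1\ge\dots\ge h_d$ be the eigenvalues of
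$$H=W^{-1/2}\,\mathbb E_\pi[xx^\top]\,W^{-1/2}.$$
Given $\nu>0$, the agent picks a $\pi$ that maximizes
$$\mathbb E_\pi\langle\hat\theta,x\rangle+\nu\sum_{m=1}^{d'}\frac{\ln h_m}{m}.\tag{3}$$
This is the barrier of [8] with unequal weights on the eigenvalues.

The *levels* are the $J$ powers of two $q\le d$. Let $P_q$ project onto the eigenvectors of $H$ with indices $q\le m<2q$ and $m\le d'$. Set
$$G_q=W^{1/2}P_qHW^{1/2},\qquad z_q=y_t\,W^{1/2}P_qW^{-1/2}x_t .$$
For $x_t\sim\pi$ we have $\mathbb E[y_t^2\mid x_t]\le2$, and hence
$$\sum_qG_q=\mathbb E_\pi[xx^\top],\quad 0\preceq G_q\preceq h_qW,\quad\mathbb Ez_q=G_q\theta,\quad\mathbb E\|z_q\|_{W^{-1}}^2\le2\operatorname{tr}(W^{-1}G_q).\tag{4}$$

**Lemma 1.** *A maximizer $\pi$ of (3) satisfies*
$$\max_{x\in\mathcal X_t}\langle\theta,x\rangle-\mathbb E_\pi\langle\theta,x\rangle\le\nu(2+\ln d)+\frac1\nu\sum_q q\,\|\hat\theta-\theta\|^2_{G_q}.$$

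An error at level $q$ thus costs a factor $q$ in place of $d$. This lets us keep level $q$ with probability proportional to $q$.

> **Algorithm 2.** Set $1/a=\lfloor n/(22J\gamma)\rfloor$, $\ \rho=\min\{1,d/(N\sqrt a)\}$, $\ p_q=\rho q/d$ and $\nu=d/\sqrt{\rho T}$. The server starts from $(I,0)$ and keeps one buffer per level. Each agent keeps a warm-up batch and one open window per level.
>
> 1. *Warm-up round.* If some $x\in\mathcal X_t$ has $\|x\|^2_{W^{-1}}>a/(4d)$, play it and add $(x_tx_t^\top/N,\ y_tx_t/N)$ to the batch. A batch with $4dN$ samples is uploaded and added to the server's pair.
> 2. *Regular round.* Otherwise draw $x_t\sim\pi$. For each $q$, add $(G_q,z_q)$ to the level-$q$ window and add $h_q$ to its weight. If the weight reaches $a/q$, close the window and toss a coin. With probability $p_q$ upload the window to buffer $q$, and otherwise discard it.
> 3. *Release.* When buffer $q$ holds $q/a$ windows, the server adds their sum to its pair and empties the buffer.
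> 4. The uploads of a round, if any, form one exchange. At its end the agent copies the server's pair.

The analysis rests on a deterministic lemma about outdated matrices. In its applications, the data of round $t$ is collected with the copy $W_{j(t)}$ and enters the server's matrix at time $k(t)$.

**Lemma 2.** *Let $I=W_0\preceq\dots\preceq W_{T+1}$ with $\ln\det W_{T+1}\le\gamma$. For each $t$ in a finite set $\mathcal T$, let $0\le j(t)<k(t)\le T+1$ and $0\preceq G_t\preceq w_tW_{j(t)}$. Suppose that for every $l$,*
$$\sum_{t:\,k(t)=l}G_t\preceq W_l-W_{l-1}\qquad\text{and}\qquad\sum_{t:\,j(t)<l\le k(t)}w_t\le K .$$
*Then, for every vector $Y$ and every index $m$,*
$$\text{(i)}\ \sum_t\operatorname{tr}(W_{j(t)}^{-1}G_t)\le(1+K)\gamma,\qquad\text{(ii)}\ \sum_{t:\,j(t)\ge m}\|W_{j(t)}^{-1}Y\|_{G_t}^2\le2(1+K)\|Y\|^2_{W_m^{-1}}.$$

By (ii), a fixed block of noise causes total prediction error proportional to its own squared norm. We can therefore charge each block separately, as in [16].

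**Theorem 3.** *Let $d\le N$ and $n\ge22J\gamma N$. Algorithm 2 has budget $n$, and*
$$\mathbb ER(T)\le dNn+\tilde O\Big(d\sqrt T\,\Big(1+\Big(\frac{N^2}{dn}\Big)^{1/4}\Big)\Big).$$

### 3.3 Fixed schedules

With a fixed schedule the bias can be removed entirely. It suffices to decide when a sample will be uploaded before its reward is seen. An agent's *local time* is the number of its activations so far.

> **Algorithm 3.** Set $a=1/(ND)$ and $\beta_0=1+\sqrt{\gamma+2\ell}$. Each agent keeps a bin for every dyadic subinterval of $\{1,\dots,2^{D-1}\}$.
>
> 1. Play $x_t\in\arg\max_{x\in\mathcal X_t}\langle W^{-1}b,x\rangle+\beta_0\|x\|_{W^{-1}}$. Give the sample the weight $w_t=\min\{a,\|x_t\|^2_{W^{-1}}\}$.
> 2. Put it in the longest interval that contains the current local time and holds weight less than $a$. The singleton interval always qualifies.
> 3. Exchange if a nonempty interval ends now, or if the weight collected since the last exchange is at least $a$. Upload only the bins of intervals that end now, and copy the server's pair.

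**Theorem 4.** *For every fixed schedule, Algorithm 3 makes at most $N+15ND\gamma$ exchanges, and $\mathbb ER(T)=\tilde O(d\sqrt T+dN)$.*

A synchronous system can run Algorithms 1 and 3 with the round-robin schedule. Their bounds thus also improve on the $dN^{3/2}$ exchanges of [17].

## 4 The Communication Complexity

We now show that these guarantees are optimal up to logarithmic factors.

**Theorem 5.** *Let $T\ge10d^2N^2$. Then $R^\star(n)\ge d\sqrt T/4$ for all $n\ge0$. Moreover:*

*(a) If $n\le dN/8$, then $R^\star(n)\ge c\,d\sqrt T\cdot N/\sqrt{N+n}$. This holds even if the schedule and the action sets are fixed in advance.*

*(b) For all $n\ge0$, $\ R^\star(n)\ge c\,d\sqrt T\,\big(N^2/(d(n+d))\big)^{1/4}$.*

In (a), the environment introduces new coordinates more often than the agents can afford to communicate. In (b), it occasionally stops activating an agent whose latest samples favor the truth. The stopping probabilities are tuned so that the surviving samples are almost uninformative and the stop itself reveals nothing. Against a deterministic algorithm, this environment needs to observe only the rewards.

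**Corollary 1.** *Let $T\ge10d^2N^6$. Then*
$$\frac{R^\star(n)}{d\sqrt T}=\begin{cases}\tilde\Theta\big(1+N/\sqrt{N+n}\big)&\text{if }n\le dN/8,\\[2pt]\tilde\Theta\big(1+(N^2/(dn))^{1/4}\big)&\text{if }n\ge22J\gamma N .\end{cases}$$
*Let $n^\star=N\min\{N,d\}+N^2/d$. Budget $\tilde O(n^\star)$ suffices for expected regret $\tilde O(d\sqrt T)$. Conversely, expected regret at most $Kd\sqrt T$ with $1\le K\le c\sqrt N$ requires budget at least $c\,n^\star/K^4$. For fixed schedules, the last two statements hold with $n^\star=N\min\{N,d\}$.*

The answer is not monotone in the dimension. It is of order $N^2$ at $d=1$, falls to $N^{3/2}$ at $d=\sqrt N$, and returns to $N^2$ for $d\ge N$. This is possible because the target regret also grows with $d$.

## 5 Future Directions

Algorithms 1 and 3 cost as much per round as LinUCB. In contrast, objective (3) need not be concave, and we do not give an efficient implementation of Algorithm 2. We have not optimized the logarithmic factors or the condition on $T$. Theorem 5(b) lets the scheduler see past coins, so a scheduler that sees rewards but not coins may allow a smaller budget. The optimal number of bits for arbitrary action sets is a further question.

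---

# Supplementary Material

Throughout, $W_t$ is the server's matrix after round $t$, and $L_t=\ln\det W_t$. We let $j(t)<t$ be the last earlier round in which agent $i_t$ exchanged, or $0$ if there is none. The copy used in round $t$ is therefore $W_{j(t)}$.

## A Federated Regression and Improved Confidence Intervals

We use the following inequality [2, Theorem 1]. Fix $V\succ0$, and let each vector $x'_t$ be determined before $\xi_t$ is drawn. With probability at least $1-\delta$, for all $t$, the sums $S=\sum_{s\le t}\xi_sx'_s$ and $U=\sum_{s\le t}x'_sx_s'^\top$ satisfy
$$\|S\|^2_{(V+U)^{-1}}\le\ln\det(I+V^{-1}U)+2\ln(1/\delta).\tag{5}$$

**Lemma 3.** *Let $\chi_t\in\{0,1\}$ be determined before $\xi_t$ is drawn. With probability at least $1-\delta$, the following holds for all $\sigma\in\{0,\dots,T\}^N$. The sums $S=\sum\xi_tx_t$ and $U=\sum x_tx_t^\top$ over the rounds with $\chi_t=1$ and $t\le\sigma_{i_t}$ satisfy*
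$$\|S\|^2_{(I+U)^{-1}}\le\gamma+2N\ln(T+1)+2\ln(1/\delta).$$

*Proof.* For fixed $\sigma$, apply (5) to $x'_t=\chi_t\mathbf 1\{t\le\sigma_{i_t}\}x_t$. Then take a union bound over $\sigma$. ∎

### A.1 Proof of Theorem 1

Each of the following events fails with probability at most $1/(3T)$.

* **(E1)** At all times, the noise $S^{\rm sh}=\sum\xi_tx_t$ of the uploaded samples and the server's matrix satisfy $\|S^{\rm sh}\|^2_{W^{-1}}\le\gamma+2N\ell$. This is Lemma 3, with $\sigma_i$ the last exchange of agent $i$.
* **(E2)** At all times, the noise $\bar S$ of all samples and $\bar W=I+\sum x_tx_t^\top$ satisfy $\|\bar S\|^2_{\bar W^{-1}}\le\gamma+2\ell$.
* **(E3)** Let $\bar\alpha=\min\{\alpha,1\}$. At all times, every agent's copy $W$, pending matrix $U$ and pending noise $S$ satisfy
$$\|S\|^2_{(\bar\alpha W/N+U)^{-1}}\le\ln\det(I+NW^{-1}U/\bar\alpha)+2\ell .$$

For (E3), fix a round $t_0$ and condition on the history up to the choice of $i_{t_0}$. Apply (5) to that agent's samples from round $t_0$ on, with $V=\bar\alpha W_{j(t_0)}/N$. A union bound over $t_0$ covers all segments.

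Assume the three events. Let $S^{\rm sh}$ now refer to the active agent's copy, and $S$ to its pending noise. Since $A(\hat\theta-\theta)=-\theta+S^{\rm sh}+NS$ and $A\succeq W\succeq I$,
$$\|\hat\theta-\theta\|_A\le1+\|S^{\rm sh}\|_{W^{-1}}+N\|S\|_{A^{-1}}.\tag{6}$$
By (2), every agent has $\ln\det(I+NW^{-1}U)\le\alpha$ between rounds.

**Large $\alpha$.** Let $\alpha\ge1$. By (E3),
$$N^2\|S\|^2_{A^{-1}}=N\|S\|^2_{(W/N+U)^{-1}}\le N(\alpha+2\ell)\le3N\alpha\ell .$$
By (E1), $\|S^{\rm sh}\|_{W^{-1}}\le\sqrt\gamma+\sqrt{2N\alpha\ell}$. Hence (6) is at most $\beta$.

**Small $\alpha$.** Let $\alpha<1$. Between rounds, every agent has $\operatorname{tr}(NW^{-1}U)\le e^\alpha-1\le2\alpha$. Thus $U\preceq2\alpha W/N$, and (E3) gives
$$\|S\|_{W^{-1}}^2\le\frac{3\alpha}N(2+2\ell)\le\frac{12\alpha\ell}N .\tag{7}$$
So the last term of (6) is at most $\sqrt{12N\alpha\ell}$.

For the middle term, consider the moment at which the active agent received its copy $W$. This matrix then dominated every agent's copy. Hence $\bar W\preceq3W$, and (7) held in the norm of $W^{-1}$ for each of the $N$ pending noises. The vector $S^{\rm sh}$ equals $\bar S$ minus these noises. By (E2),
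$$\|S^{\rm sh}\|_{W^{-1}}\le\sqrt{3(\gamma+2\ell)}+\sqrt{12N\alpha\ell}.$$
Again (6) is at most $\beta$. The theorem follows by Cauchy–Schwarz. ∎

## B New Guarantees for Federated Online Learning

### B.1 Proof of Proposition 1

For the analysis, upload the unfinished segments one at a time after round $T$. Consider a segment with copy $W_j$ that is uploaded at time $k$, so that $W_k=W_{k-1}+U$. We have $W_j\preceq W_{k-1}$, and $s\mapsto\ln\det(W_{k-1}+sU)$ is concave. Therefore
$$\ln\det(W_j+NU)-L_j\le L_{k-1}+N(L_k-L_{k-1})-L_j\le N(L_k-L_{k-1})+(L_k-L_j).$$
The first terms sum to at most $N\gamma$. The second terms telescope to at most $\gamma$ for each agent. ∎

### B.2 Proof of Theorem 2

Every finished segment has gain above $\alpha$. By Proposition 1 there are at most $2N\gamma/\alpha=n$ of them.

Let $g_t=\|x_t\|^2_{A^{-1}}$, with $A$ as at the start of round $t$. By the matrix determinant lemma, the gains sum to $\sum_t\ln(1+Ng_t)$, which is thus at most $2N\gamma$.

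At most $3N\gamma$ rounds have $Ng_t>1$, and each has regret at most $2$. In the other rounds $Ng_t\le2\ln(1+Ng_t)$, so their $g_t$ sum to at most $4\gamma$. On the event of Theorem 1, optimism bounds the regret of round $t$ by $2\beta\sqrt{g_t}$. By Cauchy–Schwarz these rounds contribute at most $4\beta\sqrt{\gamma T}$. The failure event adds at most $2$ in expectation. Finally, $N\gamma\le N\gamma\sqrt{T/n}$ because $n\le T$. ∎

### B.3 Proof of Lemma 1

The case $d'=0$ is trivial. Otherwise, objective (3) is upper semicontinuous and finite for some $\pi$. So a maximizer exists and has $h_{d'}>0$. Let $\psi_1,\dots,\psi_{d'}$ be the leading eigenvectors of its matrix $H$. They span $W^{-1/2}\mathcal X_t$. Put $\Psi_k=[\psi_1,\dots,\psi_k]$.

Choose $c_k\ge0$ with $\sum_{k=m}^{d'}c_k=1/m$ for all $m\le d'$. By eigenvalue interlacing, every distribution $\pi'$ satisfies
$$\sum_kc_k\ln\det\big(\Psi_k^\top H(\pi')\Psi_k\big)\le\sum_kc_k\sum_{m\le k}\ln h_m(\pi')=\sum_{m\le d'}\frac{\ln h_m(\pi')}m ,$$
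with equality at $\pi$. So $\pi$ still maximizes (3) when the barrier is replaced by the left side. Differentiate that objective in the direction of the point mass at $x$. With $\bar x=\mathbb E_\pi x$ and $x^{(m)}=\langle W^{-1/2}x,\psi_m\rangle$, we get
$$\langle\hat\theta,x-\bar x\rangle+\nu\sum_m\frac{(x^{(m)})^2}{mh_m}\le\nu\sum_m\frac1m\le\nu(1+\ln d).$$
Let $e_m=\langle W^{1/2}(\hat\theta-\theta),\psi_m\rangle$. By the AM–GM and Jensen inequalities,
$$\langle\theta-\hat\theta,x\rangle\le\nu\sum_m\frac{(x^{(m)})^2}{mh_m}+\frac1{4\nu}\sum_mmh_me_m^2,\qquad\langle\hat\theta-\theta,\bar x\rangle\le\nu+\frac1{4\nu}\sum_mh_me_m^2 .$$
Adding the three inequalities gives
$$\langle\theta,x-\bar x\rangle\le\nu(2+\ln d)+\frac1{2\nu}\sum_mmh_me_m^2 .$$
The claim follows because $\|\hat\theta-\theta\|_{G_q}^2=\sum_{q\le m<2q}h_me_m^2$. ∎

### B.4 Proof of Lemma 2

Let $0\prec X\preceq Z$. The concavity of $\ln\det$ gives
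$$\operatorname{tr}\big(Z^{-1}(Z-X)\big)\le\ln\det Z-\ln\det X,\tag{8}$$
and direct expansion gives
$$(X^{-1}-Z^{-1})X(X^{-1}-Z^{-1})+Z^{-1}(Z-X)Z^{-1}=X^{-1}-Z^{-1}.\tag{9}$$
Both terms on the left of (9) are positive semidefinite. Below we write $j=j(t)$ and $k=k(t)$.

(i) Since $G_t\preceq w_tW_j$, inequality (8) yields
$$\operatorname{tr}(W_j^{-1}G_t)\le\operatorname{tr}(W_k^{-1}G_t)+w_t\operatorname{tr}\big((W_j^{-1}-W_k^{-1})W_j\big)\le\operatorname{tr}(W_k^{-1}G_t)+w_t(L_k-L_j).$$
By (8), the first terms with $k(t)=l$ sum to at most $L_l-L_{l-1}$. In the sum of the second terms, each increment $L_l-L_{l-1}$ has total coefficient at most $K$. This proves (i).

(ii) Let $\varphi_l=\|Y\|^2_{W_l^{-1}}$, which is nonincreasing in $l$. By (9),
$$\|W_j^{-1}Y\|^2_{G_t}\le2\|W_k^{-1}Y\|_{G_t}^2+2w_t\|(W_j^{-1}-W_k^{-1})Y\|^2_{W_j}\le2\|W_k^{-1}Y\|_{G_t}^2+2w_t(\varphi_j-\varphi_k).$$
By (9) again, the first terms with $k(t)=l$ sum to at most $2(\varphi_{l-1}-\varphi_l)$. In the second terms, each decrement $\varphi_{l-1}-\varphi_l$ has total coefficient at most $2K$. Only indices $l>m$ occur, so the total is at most $2(1+K)\varphi_m$. ∎

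### B.5 Proof of Theorem 3

We need a second-moment bound for norms that shrink over time.

**Lemma 4.** *Let $X_1,X_2,\dots$ be a finite sequence of square-integrable martingale differences. Let $0\prec V_1\preceq V_2\preceq\cdots$ be predictable, and let $0=\tau_0\le\tau_1\le\cdots$ be stopping times within the sequence. Then*
$$\mathbb E\sum_r\Big\|\sum_{\tau_{r-1}<k\le\tau_r}X_k\Big\|^2_{V_{\tau_r}^{-1}}\le\mathbb E\sum_k\|X_k\|^2_{V_k^{-1}}.$$

*Proof.* Let $Z$ be the sum accumulated since the last stopping time before step $k$. Passing from $V_{k-1}$ to $V_k$ cannot increase the norm of $Z$. The cross term $Z^\top V_k^{-1}X_k$ has mean zero. So step $k$ increases the expected squared norm by at most $\mathbb E\|X_k\|^2_{V_k^{-1}}$. Sum over $k$. ∎

We now prove the theorem. The assumption on $n$ gives $Na\le1$. We write $G_{t,q},z_{t,q},h_{t,q}$ for the quantities of a regular round $t$, and set them to zero in warm-up rounds.

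For the analysis, add a round $T+1$. In it, every open window tosses its coin, and all successful windows, buffers and warm-up batches enter the server's matrix. By (4), $L_{T+1}\le\gamma$ and $W_{T+1}\preceq(T+1)I$.

Let $\mathcal T_q$ be the set of regular rounds whose level-$q$ window has a successful coin. A coin is tossed only after its window is determined. So for any $f_t\ge0$ that is determined before the coins of round $t$,
$$\mathbb E\sum_{t\in\mathcal T_q}f_t=p_q\,\mathbb E\sum_{t\text{ regular}}f_t .\tag{10}$$

**Counting warm-up rounds.** Apply Lemma 2(i) to these rounds, with
$$w_t=\frac a{4dN},\qquad G_t=\frac{w_t\,x_tx_t^\top}{\|x_t\|^2_{W_{j(t)}^{-1}}}\preceq\frac{x_tx_t^\top}N .$$
An agent's rounds with $j(t)<l\le k(t)$ all lie in the first batch that it uploads at or after time $l$. A batch has weight at most $a$, so we may take $K=1$. Hence there are at most $8dN\gamma/a$ warm-up rounds. They cause at most $2\gamma/a$ exchanges, and their regret is at most $16dN\gamma/a\le dNn$.

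**Counting windows and releases.** Apply Lemma 2 to $\mathcal T_q$, with $G_t=G_{t,q}$ and $w_t=h_{t,q}$. In a regular round $h_{t,q}\le a/(4d)$, so a window has weight at most $2a/q$.

A round of $\mathcal T_q$ with $j(t)<l\le k(t)$ is of one of two kinds. It may be in the buffer at the start of round $l$, and the buffer has weight at most $2$. Otherwise it is in the first level-$q$ window that its agent uploads at or after time $l$. Since $2+2Na/q\le4$, we may take $K=4$. Therefore
$$\sum_{t\in\mathcal T_q}\operatorname{tr}(W_{j(t)}^{-1}G_{t,q})\le5\gamma,\qquad\sum_{t\in\mathcal T_q:\,j(t)\ge m}\|W_{j(t)}^{-1}Y\|^2_{G_{t,q}}\le10\|Y\|^2_{W_m^{-1}}\tag{11}$$
on every run, for all $Y$ and $m$.

For $q\ge2$, the ordering of the eigenvalues gives $h_{t,q}\le\frac2q\operatorname{tr}(W_{j(t)}^{-1}G_{t,q/2})$. Also $p_q=2p_{q/2}$. So (10) and (11) imply
$$\mathbb E\sum_{t\in\mathcal T_q}h_{t,q}\le\frac{20\gamma}q .$$
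For $q=1$ this follows directly from (11).

An uploaded window has weight at least $a/q$, so level $q$ causes at most $20\gamma/a$ exchanges in expectation. The expected total, including warm-up, is at most $22J\gamma/a\le n$. A release has weight at least $1$, so the number $R_q$ of level-$q$ releases by round $T$ satisfies $\mathbb ER_q\le20\gamma/q$.

**Splitting the noise.** Fix $q$, and write $p=p_q$ and $\zeta_t=z_{t,q}-G_{t,q}\theta$. For a closed window $w$, let $S_w$ be the sum of its $\zeta_t$, and let $\chi_w\in\{0,1\}$ be its coin. Let $B(t)$ be the sum of the $\zeta_s$ in the windows that are open after round $t$. The noise uploaded by round $t$ is
$$\sum_{w\text{ closed by }t}\chi_wS_w=M(t)-pB(t),\qquad M(t)=p\sum_{s\le t}\zeta_s+\sum_{w\text{ closed by }t}(\chi_w-p)S_w .$$

Let $\tau_1<\dots<\tau_{R_q}$ be the release rounds, and $\tau_0=0$. For a dyadic block $\mathcal I=(r,r']$ of release indices with $r'\le R_q$, the noise released in $\mathcal I$ is
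$$Y_{q,\mathcal I}=M(\tau_{r'})-M(\tau_r)+pB(\tau_r)-pB(\tau_{r'}).$$
Let $E_{q,\mathcal I}=\|Y_{q,\mathcal I}\|^2_{W_{\tau_{r'}}^{-1}}$. We claim that, for each of the at most $D$ block lengths,
$$\mathbb E\sum_{\mathcal I\text{ of that length}}E_{q,\mathcal I}\le C\gamma\ell^2 .\tag{12}$$

*The martingale part.* By (4), (10) and (11),
$$\Sigma:=\mathbb E\sum_t\|\zeta_t\|^2_{W_{t-1}^{-1}}\le10\gamma/p .$$
Apply Lemma 4 to each agent's $\zeta_t$, stopped at the rounds $t(w)$ in which its windows close. Summing over agents gives $\mathbb E\sum_w\|S_w\|^2_{W_{t(w)-1}^{-1}}\le\Sigma$.

Now split each round $t$ into two steps, the observation and the coins, and use $W_{t-1}$ in both. Then $M$ is a martingale. By Lemma 4, its increments over the blocks of one length have expected total squared norm at most $p^2\Sigma+p\Sigma\le20\gamma$.

*The withheld part.* Let $\lambda=\sqrt{q/a}$ and fix $v\in\mathbb R^d$. Consider a regular round $s$ with $\|v\|_{W_{j(s)}}\le2$. We can write $\lambda\langle v,z_{s,q}\rangle=\phi(x_s)y_s$, where
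$$|\phi|\le2\lambda\sqrt{a/(4d)}\le1,\qquad\mathbb E_\pi\phi^2=\lambda^2\|v\|^2_{G_{s,q}}\le4\lambda^2h_{s,q}.$$
Use $e^u\le1+u+u^2e^{|u|}/2$, together with $\mathbb E[y_s^2e^{|y_s|}\mid x_s]\le C$. Conditionally on everything before $x_s$ is drawn, this gives
$$\mathbb E\,e^{\lambda\langle v,\zeta_s\rangle}\le e^{C\lambda^2h_{s,q}}.$$

Fix also $t$ and $\sigma\in\{0,\dots,T\}^N$. Sum over the regular rounds $s$ with $\sigma_{i_s}<s\le t$ and $\|v\|_{W_{j(s)}}\le2$. By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta$,
$$\lambda\sum_s\langle v,\zeta_s\rangle\le C\lambda^2\sum_sh_{s,q}+\ln(1/\delta).\tag{13}$$
Take a union bound over $t$, over $\sigma$, and over $v$ in a Euclidean net of the unit ball with mesh $1/(2\sqrt{T+1})$. Since $d\le N$, there are at most $e^{CN\ell}$ triples.

For a given $t$, let $\sigma_i$ be the last round up to $t$ in which agent $i$ closed a level-$q$ window, or $0$. Choose $v^*$ with $\|v^*\|_{W_t}=1$ and $\langle v^*,B(t)\rangle=\|B(t)\|_{W_t^{-1}}$. The nearest net point $v$ satisfies $\|v-v^*\|_{W_t}\le1/2$. Hence $\|v\|_{W_{j(s)}}\le2$ for all $s\le t$, and the sum in (13) runs over exactly the open windows. Their total weight is at most $Na/q=N/\lambda^2$. Also $\langle v,B(t)\rangle\ge\frac12\|B(t)\|_{W_t^{-1}}$. So $\Xi=\lambda\max_t\|B(t)\|_{W_t^{-1}}$ satisfies
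$$\mathbb P(\Xi>CN\ell+2u)\le e^{-u}\qquad\text{for all }u\ge0 .$$

Split this tail at $u=\ln T$ and use $R_q\le T$. We get
$$\mathbb E[R_q\Xi^2]\le CN^2\ell^2(\mathbb ER_q+1)\le CN^2\ell^2\gamma/q ,$$
where the last step uses $\gamma\ge d\ln2$. By the choice of $\rho$,
$$p^2\,\mathbb E\sum_{r\le R_q}\|B(\tau_r)\|^2_{W_{\tau_r}^{-1}}\le\frac{\rho^2q^2}{d^2}\cdot\frac aq\cdot\frac{CN^2\ell^2\gamma}q\le C\gamma\ell^2 .$$
Each $\tau_r$ is an endpoint of at most two blocks of a given length, and $W_{\tau_{r'}}\succeq W_{\tau_r}$. This proves (12).

**Bounding the prediction error.** Let $\hat\theta_j$ be the server's estimate after round $j$. Let $S_j$ and $U_j$ be the sums of $\xi_tx_t$ and $x_tx_t^\top$ over the warm-up samples uploaded by then. Put $Z_j=-\theta+S_j/N$. Since $W_j\succeq(I+U_j)/N$, integrating the tail in Lemma 3 gives
$$\mathbb E\max_j\|Z_j\|^2_{W_j^{-1}}\le2+\frac2N\big(\gamma+2N\ln(T+1)+2\big)\le C\ell .$$

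At each level, the releases made by round $j$ split into at most $D$ dyadic blocks. So $W_j(\hat\theta_j-\theta)$ is the sum of $Z_j$ and at most $JD$ vectors $Y_{q,\mathcal I}$, each completed by round $j$. Apply Cauchy–Schwarz to this sum. For $Z_j$, use $\|W^{-1}Z\|_G^2\le\|Z\|_{W^{-1}}^2\operatorname{tr}(W^{-1}G)$ and the first bound in (11). For each $Y_{q,\mathcal I}$, use the second bound in (11). For every level $q'$ we obtain
$$\sum_{t\in\mathcal T_{q'}}\|\hat\theta_{j(t)}-\theta\|^2_{G_{t,q'}}\le(1+JD)\Big(5\gamma\max_j\|Z_j\|^2_{W_j^{-1}}+10\sum_{q,\mathcal I}E_{q,\mathcal I}\Big).$$
By (12), and since $J,D\le C\ell$, the expectation is at most $C\gamma\ell^6$.

**Overall regret bound.** Combine this with Lemma 1, identity (10) and $q/p_q=d/\rho$:
$$\mathbb ER(T)\le dNn+T\nu(2+\ln d)+\frac{Jd}{\rho\nu}\,C\gamma\ell^6=dNn+\tilde O\big(d\sqrt{T/\rho}\big).$$
Finally, $a\le44J\gamma/n$, so $1/\rho\le1+N\sqrt a/d=\tilde O(1+N/\sqrt{dn})$. ∎

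### B.6 Proof of Theorem 4

**Confidence.** Fix $j$. The sample of round $t$ is on the server after round $j$ exactly when its interval has ended by then. The interval is chosen without using $y_t$. Since the schedule is fixed, this event is determined before $\xi_t$ is drawn. Apply (5) and take a union bound over $j$. With probability at least $1-1/T$, every server estimate satisfies $\|\hat\theta_j-\theta\|_{W_j}\le\beta_0$.

**Total weight.** For the analysis, upload the remaining samples at time $T+1$. Apply Lemma 2(i) with $G_t=w_tx_tx_t^\top/\|x_t\|^2_{W_{j(t)}^{-1}}\preceq x_tx_t^\top$, and with $G_t=0$ if $x_t=0$.

At the start of round $l$, an agent's pending samples occupy at most $D$ bins, each of weight below $2a$. Its samples from round $l$ up to its next exchange have weight below $2a$. Since $2NDa+2Na\le4$, we may take $K=4$. Thus $\sum_tw_t\le5\gamma$.

**Exchanges.** At most $5\gamma/a$ bins reach weight $a$. Every nonempty bin is a root or a child of such a bin. So there are at most $N+10\gamma/a$ nonempty bins. The weight rule adds at most $5\gamma/a$ exchanges.

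**Regret.** At most $5\gamma/a$ rounds have $w_t=a$. On the confidence event, every other round has regret at most $2\beta_0\sqrt{w_t}$. Hence $\mathbb ER(T)\le2+10ND\gamma+2\beta_0\sqrt{5\gamma T}$. ∎

## C The Communication Complexity

### C.1 Proof of Theorem 5

In each construction we draw $\theta$ at random and bound the average regret. An *idle* round has action set $\{0\}$ and reward $0$. Rounds left over at the end are idle.

**A single learner.** Consider $m$ rounds with action set $\{\pm q^{-1/2}\}^q$ and standard Gaussian noise. Let $\theta$ be uniform on $\{\pm\Delta\}^q$, with $\Delta=\frac12\sqrt{q/m}$.

Flipping one coordinate of $\theta$ changes the law of the history by relative entropy $2m\Delta^2/q=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So each coordinate contributes at most $\Delta/(2\sqrt q)$ to the expected reward of a round. The optimal reward is $\Delta\sqrt q$.

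The expected regret is therefore at least $q\sqrt m/4$, and the regret never exceeds $q\sqrt m$. Taking $q=d$, $m=T$ and a single active agent proves the first claim.

**Part (a).** Let $P=\max\{1,\lceil8n/N\rceil\}\le d$, $\ q=\lfloor d/P\rfloor$ and $m=\lfloor T/(NP)\rfloor$. Use $P$ phases. Each phase runs the problem above on its own $q$ coordinates, and activates every agent $m$ times in round-robin order. The condition on $T$ gives $\|\theta\|^2\le dq/(4m)\le1$.

Fix an agent and a phase. The agent's state at the start of the phase is independent of the new coordinates. Consider the single learner that imitates the agent until its first exchange in the phase, and plays arbitrarily afterwards. If the agent makes no exchange, the two have the same regret. So the agent's expected regret in the phase is at least
$$q\sqrt m\,\big(\tfrac14-\mathbb P(\text{it exchanges in this phase})\big).$$
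Over all agents and phases, these probabilities sum to at most $n\le NP/8$. Since $NP\le N+8n$,
$$\mathbb ER(T)\ge\frac{NPq\sqrt m}8\ge c\,dN\sqrt{\frac T{NP}}\ge c\,d\sqrt T\,\frac N{\sqrt{N+n}} .$$

**Part (b).** If $n>N^2/d$, the bound follows from the first claim. So let $n\le N^2/d$, and put
$$T'=\lfloor T/d\rfloor,\qquad\eta=\frac1{20\sqrt{1+n/d}},\qquad m=\Big\lceil\sqrt{8\eta T'/N}\Big\rceil,\qquad\Delta=\tanh\frac\eta{8m}.$$
We have $\eta\ge1/(40N)$ and $T'\ge10dN^2$, so $8\eta T'\ge N$. It follows that $c\sqrt{\eta N/T'}\le\Delta\le\sqrt{N/T'}$. Let $\theta$ be uniform on $\{\pm\Delta\}^d$, so that $\|\theta\|\le1$.

There are $d$ phases of $T'$ rounds. Fix phase $k$ and write $\theta_k=v\Delta$. The sign $v$ is independent of all earlier phases. Let $n_k$ be the expected number of exchanges in the phase.

A *live* round has action set $\{\pm e_k\}$, where $e_k$ is the $k$-th basis vector. Its reward lies in $\{\pm1\}$ and has mean $\langle\theta,x_t\rangle$. Whatever the action, $z_t=y_t\langle e_k,x_t\rangle$ has mean $v\Delta$. Its log-likelihood ratio for $v=1$ against $v=-1$ is $z_t\eta/(4m)$.

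*Blocks.* The phase starts with agent $1$ and is divided into blocks. In a block, the current agent is activated for up to $m^2$ consecutive rounds. Let $S$ be the sum of the $z_t$ so far in the block. Rounds are live while $|S|<4m$, and idle afterwards.

A block is *cut*, and ends at once, if the agent exchanges or the phase ends. Otherwise it is *complete*. After a cut block, the same agent continues. After a complete block, the agent is either *kept* or *retired* for the rest of the phase, in which case the next agent takes over. If all $N$ agents are retired, the rest of the phase consists of idle rounds given to agent $1$.

The *record* of a block lists the algorithm's coins, actions and rewards in it. The *public history* $\Pi$ contains everything before the phase and the outcome of each finished block. The outcome is the record if the block was cut or the agent was kept. It is just the word "retired" otherwise.

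Until all agents are retired, $\Pi$ determines the global time and the states of the server and of the current agent at the start of a block. This holds because a hidden record has length exactly $m^2$, contains no exchange, and belongs to an agent that has not been activated since.

*The retirement rule.* Given $\Pi$, let $Q_\pm$ be the laws of the next record under $v=\pm1$. Since $|S|\le4m$,
$$e^{-\eta}\le dQ_+/dQ_-\le e^\eta .\tag{14}$$
Let $\kappa_\pm$ be the probabilities that the block is complete, and $\kappa=\max\{\kappa_+,\kappa_-\}$. No rule is needed if $\kappa=0$. Let $\mu$ be the measure $\min\{Q_+,Q_-\}$ restricted to complete records, and let $\bar\mu$ be its mass. Put $r=\kappa-\bar\mu$. By (14),
$$r\le(e^\eta-1)\bar\mu\le2\eta\min\{\kappa_+,\kappa_-\}.\tag{15}$$
After a complete record $\omega$, the environment keeps the agent with probability
$$\frac{\kappa_v-r}{\bar\mu}\cdot\frac{d\mu}{dQ_v}(\omega)\in[0,1].$$
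Kept records then have measure $(\kappa_v-r)\mu/\bar\mu$. Retirement has probability $r$ under both signs.

*The public history reveals little.* Let $\Lambda$ be the log-likelihood ratio of a block's outcome. It is $0$ for a retirement, and $|\Lambda|\le\eta$ for a cut block. For a kept record,
$$|\Lambda|=-\ln\big(1-|\kappa_+-\kappa_-|/\bar\mu\big).$$
Applying (14) to complete records and to cut records gives
$$|\kappa_+-\kappa_-|\le(e^\eta-1)\min\{\bar\mu,\,1-\kappa\}.$$
If $\kappa\ge1/2$, then $\bar\mu\ge e^{-\eta}/2$. If $\kappa<1/2$, then $1\le2(1-\kappa)$. In both cases $|\kappa_+-\kappa_-|/\bar\mu\le3\eta(1-\kappa)$, because $\eta\le1/20$. So $|\Lambda|\le4\eta(1-\kappa)$ for a kept record. Since $1-\kappa\le\mathbb P(\text{cut}\mid\Pi)$,
$$\mathbb E[\Lambda^2\mid\Pi]\le17\eta^2\,\mathbb P(\text{cut}\mid\Pi).$$

The posterior mean $\mathbb E[v\mid\Pi]=\tanh(\frac12\sum\Lambda)$ is a martingale over blocks. It starts at zero, and its increments are at most $|\Lambda|/2$ in absolute value. The expected number of cut blocks is at most $n_k+1$. By Doob's $L^2$ inequality,
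$$\mathbb E\max\big|\mathbb E[v\mid\Pi]\big|\le\eta\sqrt{17(n_k+1)}.$$

In a live round, the action is determined by $\Pi$ and the current partial record, including the coins used to choose it. The partial record changes the posterior mean by at most $\eta/2$. Hence, for every round $t$ of the phase,
$$\mathbb E\big[v\langle e_k,x_t\rangle\big]\le5\eta\sqrt{n_k+1}.\tag{16}$$

*Most rounds are live.* A live round increases $S^2$ by at most $1+8m\Delta\le2$ in conditional expectation. So in expectation at most $2T'/(16m^2)$ blocks reach $|S|=4m$. They account for at most $T'/8$ idle rounds in expectation.

There are at most $T'/m^2$ complete blocks. By (15), the expected number of retirements is at most $2\eta T'/m^2\le N/4$. So all agents are retired with probability at most $1/4$. The expected number of live rounds is therefore at least $5T'/8$.

*Conclusion.* A live round has regret $\Delta(1-v\langle e_k,x_t\rangle)$. By (16), phase $k$ has expected regret at least
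$$\Delta T'\big(\tfrac58-5\eta\sqrt{n_k+1}\big).$$
Since $\sum_kn_k\le n$, Jensen's inequality gives $\sum_k5\eta\sqrt{n_k+1}\le d/4$. Thus
$$\mathbb ER(T)\ge\tfrac38\,d\Delta T'\ge c\,d\sqrt{\eta NT'}\ge c\,d\sqrt T\,\Big(\frac{N^2}{d(n+d)}\Big)^{1/4}.\qquad∎$$

### C.2 Proof of Corollary 1

**The trade-off.** The lower bounds follow from Theorem 5. For the upper bounds we distinguish four cases.

* If $n<N$, each agent runs the algorithm of [2] alone, for total regret $\tilde O(d\sqrt{NT})$.
* If $n\ge N^2$, use Theorem 2 with budget $N^2$.
* If $N\le n<N^2$ and $n\le dN/8$, use Theorem 2 with budget $n$.
* If $22J\gamma N\le n<N^2$, then $d\le N$ and Theorem 3 applies. Its additive term is $dNn\le dN^3\le d\sqrt T$.

**Sufficiency.** By these cases, budget $\min\{N^2,\ 22J\gamma N+N^2/d\}=\tilde O(n^\star)$ gives regret $\tilde O(d\sqrt T)$.

**Necessity.** Suppose that $R^\star(n)\le Kd\sqrt T$. By Theorem 5(a), either $n>dN/8$ or $N+n\ge cN^2/K^2$. If $K$ is at most a small constant times $\sqrt N$, both cases give
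$$n\ge N/8\qquad\text{and}\qquad n\ge cN\min\{N,d\}/K^2 .$$
If $d\ge N$, then $N^2/d\le N\le8n$. If $d<N$, then $n+d\le9n$, and Theorem 5(b) gives $n\ge cN^2/(dK^4)$. In either case $n\ge c\,n^\star/K^4$.

**Fixed schedules.** For sufficiency, use Theorem 2 with $n=N^2$ when $N\le d$, and Theorem 4 otherwise. For necessity, use Theorem 5(a) as above. ∎
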